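\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\En{\mathcal{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}
\title[The geodesic distance between two random points]{Limit theorems for the geodesic distance between two random points on the boundary of a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the length of a shortest path, within the boundary of a convex body in $\R^n$, between two independent random boundary points as $n\to\infty$. For the surface measure of any convex body, and for the cone measure of any centred one, its mean square is at most $\pi^2/8+o(1)$ times that of the Euclidean distance. The sphere attains this constant. For the cone measure of isotropic bodies, the two mean distances are asymptotically equal if and only if the inradius about the barycentre is $o(\sqrt n)$. For the cone measure on $l_p^n$-spheres, with $1\le p\le\infty$ fixed, we prove a central limit theorem and a large deviation principle. The limiting constant is given by a variational problem if $p<2$, and it jumps at $p=2$. If $2<p<\infty$, the centring in the central limit theorem is displaced from the Euclidean one by the order of $n^{1/(2p-2)}$ standard deviations.
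\end{abstract}
\maketitle

\section{Introduction, notation and results.}

A recurring aim of Asymptotic Geometric Analysis is to separate the features that all high-dimensional convex bodies share from those that tell them apart. Klartag's central limit theorem \cite{K} and the recently proved Kannan--Lov\'asz--Simonovits (KLS) inequality \cite{BKL} are universal statements. Large deviation principles (LDPs), in contrast, usually depend on the body.

The distance between two random points is a classical test case. Hammersley \cite{H} and Lord \cite{L} studied it under rotational invariance. Alonso-Guti\'errez, Mart\'in Go\~ni and Prochno \cite{AMP} obtained central limit theorems (CLTs) and LDPs in all $l_p^n$-balls and on their boundaries. For mean distances in general convex bodies, see \cite{BGTZ,Lo}.

These works measure distance along the chord. The boundary of a convex body has its own metric, the length of a shortest path that stays in the boundary. There are worst-case comparisons between intrinsic and chordal metrics, for instance on the unit sphere of a normed space \cite{MW}. However, we know of no high-dimensional limit theorem for the geodesic distance except on the Euclidean sphere, where it is a function of the chord. The method of \cite{AMP} does not apply directly, since a geodesic is the solution of a non-convex minimisation problem involving all the coordinates.

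In this paper we find the sharp asymptotic upper bound for the mean geodesic distance over all convex bodies, and we characterise the isotropic bodies for which it agrees with the Euclidean one. We then prove the CLT and the LDP on every $l_p^n$-sphere.

Let $K\subset\R^n$, $n\ge2$, be a convex body, and let $|\cdot|$ be the Euclidean norm. For $x,y\in\partial K$, let $d_K(x,y)$ be the least Euclidean length of a curve in $\partial K$ from $x$ to $y$. We write $|K|$ for the volume, $\sigma_K$ for the normalised surface measure and, if the origin is an interior point, $\mu_K$ for the cone probability measure on $\partial K$. We call $K$ centred if its barycentre is the origin, and isotropic if, in addition, the uniform distribution on $K$ has identity covariance.

\subsection{Arbitrary convex bodies}

The ratio $d_K(x,y)/|x-y|$ can be arbitrarily large, as flat bodies show. On average and in high dimension, the sphere is the worst case.

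\begin{theorem}\label{ThmUniversal}
Let $K\subset\R^n$ be a convex body, and let $X,Y$ be independent with law $\sigma_K$. Then
\[
\E\,d_K(X,Y)^2\le\left(\frac{\pi^2}{8}+C\sqrt{\frac{\log n}{n}}\right)\E|X-Y|^2,
\]
where $C$ is a universal constant. If $K$ is centred, the same holds for $\mu_K$.
\end{theorem}

The constant $\pi^2/8$ is optimal, because $\E\,d_K(X,Y)=\pi/2$ and $\E|X-Y|^2=2$ on the unit sphere. For the cone measure of an isotropic body, it follows that $\E\,d_K(X,Y)/\sqrt n$ lies asymptotically between $\sqrt2$ and $\pi/2$. The next theorem concerns the two ends of this interval.

\begin{theorem}\label{ThmEnds}
For each $n$, let $K_n\subset\R^n$ be isotropic, let $\rho_n\sqrt n$ be the distance from the origin to $\partial K_n$, and let $X,Y$ be independent with law $\mu_{K_n}$.
\begin{itemize}
\item[(a)] There are universal constants $c,C>0$ such that
\[
c\rho_n^5\sqrt n-C\le\E\,d_{K_n}(X,Y)-\E|X-Y|\le2\rho_n\sqrt n+C.
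\]
In particular, $\E\,d_{K_n}(X,Y)/\sqrt n\to\sqrt2$ if and only if $\rho_n\to0$.
\item[(b)] If $\E\,d_{K_n}(X,Y)/\sqrt n\to\pi/2$, then the isotropic constant $|K_n|^{-1/n}$ tends to $1/\sqrt{2\pi e}$, as it does for Euclidean balls.
\end{itemize}
\end{theorem}

We do not claim that the exponent $5$ is optimal, nor a converse to (b).

\subsection{Central limit theorems}

Fix $p\in[1,\infty]$, let $B_p^n$ be the unit ball of the norm $\|\cdot\|_p$, and put $K=n^{1/p}B_p^n$. For independent $X,Y$ with law $\mu_K$, set
\[
D_{n,p}:=\frac{|X-Y|}{\sqrt n},\qquad \Delta_{n,p}:=\frac{d_K(X,Y)}{\sqrt n}.
\]
Thus $D_{n,p}$ is the normalised distance of \cite{AMP}. For $p<\infty$, we call a random variable $g$ $p$-Gaussian if its density is proportional to $e^{-|x|^p/p}$, and we put
\[
m_p(\alpha):=\E|g|^\alpha=p^{\alpha/p}\frac{\Gamma((\alpha+1)/p)}{\Gamma(1/p)},\qquad c_p:=\sqrt{2m_p(2)}.
\]
Note that $m_p(p)=1$. By \cite[Theorems 1.1 and 1.2]{AMP},
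\begin{equation}\label{EqEuclidCLT}
\sqrt n(D_{n,p}-c_p)\overset d\longrightarrow\mathcal N(0,\sigma_p^2),\qquad
\sigma_p^2=\frac{m_p(4)+(1-4/p)m_p(2)^2}{4m_p(2)},
\end{equation}
with $c_\infty=\sqrt{2/3}$ and $\sigma_\infty^2=7/30$.

For $p<2$ a new constant appears. Call a random absolutely continuous function $\xi:[0,1]\to\R$ \emph{admissible} if $\xi_0,\xi_1$ are independent $p$-Gaussians and $\E|\xi_t|^p\ge1$ for every $t$. Define
\begin{equation}\label{EqKappa}
\kappa_p:=\inf\left\{\Bigl(\E\int_0^1\dot\xi_t^2\,dt\Bigr)^{1/2}:\ \xi\text{ admissible}\right\}.
\end{equation}

\begin{theorem}\label{ThmCLTsmall}
Let $1\le p<2$. The infimum in \eqref{EqKappa} is attained, and
\[
\sqrt n(\Delta_{n,p}-\kappa_p)\overset d\longrightarrow\mathcal N(0,\tau_p^2),
\]
where $\tau_p^2>0$ is given by \eqref{EqTheta} in terms of any minimiser. Moreover, $\kappa_p\ge\pi/2$ and $c_p<\kappa_p<\frac{\pi}{2\sqrt2}c_p$.
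\end{theorem}

For $p>2$ the first-order behaviour is Euclidean, but for finite $p$ the centring has to be corrected.

\begin{theorem}\label{ThmCLTlarge}
Let $2<p\le\infty$. There are numbers $a_n=a_n(p)$ such that $\sqrt n(\Delta_{n,p}-D_{n,p})-a_n\to0$ in probability. Hence
\[
\sqrt n(\Delta_{n,p}-c_p)-a_n\overset d\longrightarrow\mathcal N(0,\sigma_p^2).
\]
For $p=\infty$ one can take $a_n=0$. For $2<p<\infty$,
\[
\lim_{n\to\infty}\frac{a_n}{n^{1/(2p-2)}}
=\frac{2}{c_p}\,m_p(2p-2)^{-\frac{p-2}{2p-2}}\int_0^\infty\left(\sqrt{1+z^{2p-2}}-z^{p-1}\right)dz.
\]
\end{theorem}

For $p=2$, the variable $\Delta_{n,2}$ is the angle between $X$ and $Y$. Its density is proportional to $\sin^{n-2}z$ on $(0,\pi)$, which gives the classical limit $\sqrt n(\Delta_{n,2}-\pi/2)\overset d\to\mathcal N(0,1)$. The limit of $\Delta_{n,p}$ is therefore discontinuous in $p$: it tends to $\pi/2$ as $p\uparrow2$, and to $\sqrt2$ as $p\downarrow2$.

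\subsection{Large deviation principles}

For $p=2$, the same density gives an LDP with speed $n$ and rate $-\log\sin z$ on $(0,\pi)$. The other cases are as follows.

\begin{theorem}\label{ThmLDP}
If $2<p\le\infty$, then $(\Delta_{n,p})_n$ satisfies an LDP with speed $n$ and the same good rate function as $(D_{n,p})_n$. If $1\le p<2$, it satisfies an LDP with speed $n^{p/2}$ and good rate function
\[
I(z)=\begin{cases}\dfrac{2^{1-p}}{p}(z^2-\kappa_p^2)^{p/2},&z\ge\kappa_p,\\[1mm] +\infty,&z<\kappa_p.\end{cases}
\]
\end{theorem}

Section~\ref{SecPrelim} lists the known results that we use. Section~\ref{SecGeneral} treats arbitrary convex bodies. The CLTs are proved in Section~\ref{SecCLT} and the LDPs in Section~\ref{SecLDP}.

\section{Notation and preliminaries}\label{SecPrelim}

\subsection{General notation}

The letters $c,C$ denote positive constants that may change from line to line. They are universal in Section~\ref{SecGeneral}. In Sections~\ref{SecCLT} and~\ref{SecLDP} they may depend on $p$, and $n$ is assumed large.

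Let the origin be interior to $K$. We write $\|\cdot\|_K$ for the gauge, which need not be even, $h_K$ for the support function, $|\partial K|$ for the surface area and $N$ for the outer unit normal. Then
\begin{equation}\label{EqCone}
d\mu_K=\frac{|\partial K|}{n|K|}\,h_K(N)\,d\sigma_K.
\end{equation}
Given independent $X,Y\sim\mu_K$, we put $\bar X=RX$ and $\bar Y=R'Y$, where $R^n$ and $(R')^n$ are uniform on $[0,1]$ and $R,R',X,Y$ are independent. Then $\bar X,\bar Y$ are independent and uniform in $K$.

\subsection{Curves on convex hypersurfaces}

The metric projection onto a closed convex set is $1$-Lipschitz and maps the complement of the interior into the boundary. This gives the following standard estimate.

\begin{lemma}\label{LemExterior}
Let $x,y\in\partial K$ be joined by a curve $\gamma$ in $\R^n$ of length $L$, along which $\|\gamma\|_K\ge s$, where $0<s\le1$. Then
\[
s\,d_K(x,y)\le L+(1-s)(|x|+|y|).
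\]
Also, $d_K(x,y)\le\pi\max_{z\in K}|z|$ for all $x,y\in\partial K$.
\end{lemma}

\begin{proof}
Concatenate $[x,x/s]$, $\gamma/s$ and $[y/s,y]$, and project onto $K$. For the second claim, $x$ and $y$ are the projections of two points of the sphere of radius $\max_K|z|$. Project a shortest great-circle arc between these points.
\end{proof}

\begin{lemma}[Hessian comparison]\label{LemHessian}
Suppose that $\|\cdot\|_K$ is $C^2$ away from the origin. If $y\in\partial K$ and $\gamma$ is a $C^2$ curve in $\partial K$, then, in the sense of distributions,
\[
\frac{d^2}{ds^2}\,d_K(\gamma(s),y)^2\le2|\gamma'(s)|^2+2\,d_K(\gamma(s),y)\,|\gamma''(s)|.
\]
\end{lemma}

\begin{proof}
A smooth convex hypersurface has non-negative sectional curvature. Hence the Hessian of $d_K(\cdot,y)^2$ is at most twice the metric, in the support sense (see \cite{Pe}). The covariant acceleration of $\gamma$ has norm at most $|\gamma''|$, which gives the claim in the smooth case. In general, average the gauge over rotations close to the identity with a smooth kernel. This produces smooth gauges that converge locally in $C^2$ away from the origin. Project $\gamma$ and $y$ radially onto the corresponding boundaries and pass to the limit.
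\end{proof}

\subsection{Functional inequalities}

We write $\Ent$ for differential entropy. The first assertion below is the KLS inequality \cite[Theorem 1.1]{BKL}. The second is the theorem of Ball and Nguyen \cite{BN}, whose constant depends only on the Poincar\'e constant.

\begin{lemma}\label{LemKLS}
Let $K$ be isotropic. For every locally Lipschitz $f$ on $\R^n$,
\[
\Var f(\bar X)\le C\,\E|\nabla f(\bar X)|^2.
\]
Moreover,
\[
\Ent\Bigl(\frac{\bar X+\bar Y}{\sqrt2}\Bigr)\ge\log|K|+c\Bigl(\frac n2\log(2\pi e)-\log|K|\Bigr).
\]
\end{lemma}

In particular, $\Var|\bar X|^2\le Cn$. Since also $\E\langle\bar X,\bar Y\rangle^2=n$, along every sequence of isotropic bodies we have
\begin{equation}\label{EqShell}
|X|^2/n\to1,\qquad|Y|^2/n\to1,\qquad\langle X,Y\rangle/n\to0\quad\text{in probability}.
\end{equation}

For $2\le p<\infty$, the $p$-Gaussian law has a convex potential and satisfies a logarithmic Sobolev inequality. Talagrand's inequality \cite{T} therefore holds in the following form, due to Cordero-Erausquin and Ledoux \cite{CL}.

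\begin{lemma}\label{LemTalagrand}
Let $2\le p<\infty$, and equip $\R^k$ with the product of $p$-Gaussian laws. For every $F$ in the corresponding Sobolev space $W^{1,2}$,
\[
\Var F\le C_p\sum_{i=1}^k\frac{\|\partial_iF\|_{L^2}^2}{1+\log\bigl(\|\partial_iF\|_{L^2}/\|\partial_iF\|_{L^1}\bigr)}.
\]
\end{lemma}

\subsection{Probabilistic aspects of $l_p^n$-spheres}

Let $K=n^{1/p}B_p^n$ with $p<\infty$. Let $G=(g_i)_{i\le n}$ and $G'=(g_i')_{i\le n}$ consist of independent $p$-Gaussians, and put $S=\|G\|_K$ and $S'=\|G'\|_K$. By \cite{SZ}, the vectors
\begin{equation}\label{EqSZ}
X=G/S,\qquad Y=G'/S'
\end{equation}
have law $\mu_K$, and $X,Y,S,S'$ are independent. The variable $nS^p/p$ has the Gamma law with parameter $n/p$. Thus $\E S^\alpha\to1$ for every real $\alpha$, and $\E|X_1|^\alpha\to m_p(\alpha)$ for $\alpha\ge0$.

\subsection{Large deviations}

We follow \cite{DZ} for the definition of an LDP, the theorems of Cram\'er and Sanov, the contraction principle and exponential equivalence. We also need \cite[Theorems 1.3--1.5]{AMP} and a consequence of \cite[Theorem 1]{GRR}.

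\begin{lemma}\label{LemEuclidLDP}
For $2\le p\le\infty$, the sequence $(D_{n,p})_n$ satisfies an LDP with speed $n$ and a good rate function. For $1\le p<2$, it satisfies an LDP with speed $n^{p/2}$ and rate $\frac{2^{1-p}}p(z^2-c_p^2)^{p/2}$ for $z\ge c_p$, and $+\infty$ otherwise. In the latter case, for $t>m_p(2)$,
\[
n^{-p/2}\log\P(|G|^2\ge tn)\longrightarrow-\frac1p\,(t-m_p(2))^{p/2}.
\]
\end{lemma}

\section{Comparison with the sphere and with the chord}\label{SecGeneral}

\subsection{The universal upper bound}

The ellipse with conjugate radii $X$ and $Y$ will play the part of a great circle. The next lemma shows that it hardly enters $K$. For a fixed $\theta$, estimates of this kind are due to Arias-de-Reyna, Ball and Villa \cite{ABV} and to Gluskin and Milman \cite{GM}.

\begin{lemma}\label{LemEllipse}
Let the origin be interior to $K$, and let $X,Y\sim\mu_K$ be independent. Put $\delta_n=C\sqrt{\log n/n}$. For $n$ larger than a universal constant, the event
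\[
\Omega_n:=\bigl\{\|X\cos\theta+Y\sin\theta\|_K\ge1-\delta_n\text{ for all }\theta\in[0,\pi/2]\bigr\}
\]
has probability at least $1-n^{-11}$.
\end{lemma}

\begin{proof}
Let $U,V$ be independent and uniform in $B_2^n$. For $a,b\ge0$ with $a^2+b^2\ge1$ and $0<t<1$, Riesz's rearrangement inequality \cite[Theorem 3.7]{LL} gives
\begin{equation}\label{EqRiesz}
\P(\|a\bar X+b\bar Y\|_K\le1-t)\le\P(|aU+bV|\le1-t)\le4e^{-nt^2/8}.
\end{equation}
For the last step we may assume $a^2+b^2=1$. Then $|aU+bV|^2\ge\min(|U|,|V|)^2-|\langle U,V\rangle|$, so the event forces $\min(|U|,|V|)\le1-t/4$ or $|\langle U,V\rangle|\ge t/2$. These have probability at most $2e^{-nt/4}$ and $2e^{-nt^2/8}$, respectively.

With probability at least $1-2^{1-n}$ we have $R,R'\ge1/2$. Given $\theta$, round $\cos\theta/R$ and $\sin\theta/R'$ up to multiples $a,b$ of $1/n$. Then $a,b\in[0,3]$ and $a^2+b^2\ge1$. Since $aR-\cos\theta$ and $bR'-\sin\theta$ lie in $[0,1/n]$,
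\[
\|a\bar X+b\bar Y\|_K\le\|X\cos\theta+Y\sin\theta\|_K+2/n.
\]
Now apply \eqref{EqRiesz}, with $t=\delta_n-2/n$, to the at most $(3n+1)^2$ possible pairs $(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUniversal}]
We first arrange that the common law $\nu$ of $X$ and $Y$ satisfies
\begin{equation}\label{EqNu}
\int x\,d\nu=0,\qquad\nu\le en^2\mu_K.
\end{equation}
This is clear for the cone measure of a centred body. For $\nu=\sigma_K$, translate $K$ so that the first condition holds. Let $u$ be a unit vector and $w$ the width of $K$ in direction $u$. The body
\[
K'=K\cap\{x:\langle x,u\rangle\le h_K(u)-w/n\}
\]
contains a translate of $(1-1/n)K$, so $|\partial K'|\ge|\partial K|/e$. The new flat face carries at most half of $|\partial K'|$, whence $\sigma_K(K')\ge1/(2e)$. Every hyperplane section of $K$ has area at most $|\partial K|/2$, so $|K|\le w|\partial K|/2$. Therefore
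\[
h_K(u)=\int\bigl(h_K(u)-\langle x,u\rangle\bigr)\,d\sigma_K\ge\frac w{2en}\ge\frac{|K|}{en|\partial K|}.
\]
Thus the origin is interior to $K$, and \eqref{EqCone} gives \eqref{EqNu}.

Put $v^2=\E|X|^2=\frac12\E|X-Y|^2$. A section of $K$ orthogonal to $u$ has area at most $n|K|/w$, since $K$ contains two cones over it of total height $w$. Hence $\nu(|\langle x,u\rangle|\le t)\le en^2\cdot2tn/w$. Taking $t=w/(4en^3)$, we get $w\le Cn^3v$ for every $u$. By Lemma~\ref{LemExterior},
\[
d_K\le Cn^3v\quad\text{everywhere}.
\]
This settles bounded $n$. For large $n$, we have $(\nu\otimes\nu)(\Omega_n^c)\le e^2n^{-7}$, so $\Omega_n^c$ contributes at most $Cv^2/n$ to $\E\,d_K(X,Y)^2$.

The elliptic arc has length $L=\int_0^{\pi/2}|Y\cos\theta-X\sin\theta|\,d\theta$. Since $X$ and $Y$ are independent and centred, $(\E L^2)^{1/2}\le\pi v/2$. Lemma~\ref{LemExterior} now gives
\[
\bigl(\E\,d_K(X,Y)^2\mathbf 1_{\Omega_n}\bigr)^{1/2}\le\frac{\pi/2+2\delta_n}{1-\delta_n}\,v,
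\]
and the theorem follows.
\end{proof}

\subsection{The role of the inradius}

In this subsection $K$ is isotropic, $r=\rho\sqrt n$ is the distance from the origin to $\partial K$, and $X,Y\sim\mu_K$. Since $r^2\le\E|X|^2=n+2$, we have $\rho\le\sqrt2$. We first show that, when $\rho$ is not small, a small independent perturbation does not increase the gauge to first order.

\begin{lemma}\label{LemFlat}
For every $s>0$, we have $\E\|\bar X+s\bar Y\|_K\le1+C(s/\rho)^{3/2}$.
\end{lemma}

\begin{proof}
The gauge is $(1/r)$-Lipschitz. By approximation, it suffices to prove that $\E\psi(s\bar Y)-\psi(0)\le C(s/\rho)^{3/2}$, where $\psi(z)=\E\phi(\bar X+z)$ and $\phi$ is smooth with $|\nabla\phi|\le1/r$. By the divergence theorem,
\[
\nabla^2\psi(z)=\frac1{|K|}\int_{\partial K}N(x)\otimes\nabla\phi(x+z)\,dx.
\]
Let $M=|K|^{-1}\int_{\partial K}N\otimes N$. By \eqref{EqCone}, $\tr M=|\partial K|/|K|\le n/r$. Given $\eps>0$, let $P$ be the orthogonal projection onto the span of the eigenvectors of $M$ with eigenvalue at most $1/(\eps r)$. Then $I-P$ has rank at most $\eps n$. For every matrix $A$ with $\|A\|_{HS}=1$,
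\[
\langle A,P\nabla^2\psi\rangle\le\frac1{r|K|}\int_{\partial K}|A^TPN|
\le\frac1r\sqrt{\tr M}\sqrt{\tr(A^TPMPA)}\le\frac{\sqrt n}{r^2\sqrt\eps}.
\]
Apply the KLS inequality to each coordinate of $P\nabla\psi(s\bar Y)$. Since $\E\bar Y=0$ and $|\nabla\psi|\le1/r$, we obtain
\begin{align*}
\frac d{ds}\E\psi(s\bar Y)
&=\E\langle\nabla\psi(s\bar Y),(I-P)\bar Y\rangle+\E\langle P\nabla\psi(s\bar Y),\bar Y\rangle\\
&\le\frac{\sqrt{\eps n}}r+\frac{Csn}{r^2\sqrt\eps}
=\frac{\sqrt\eps}\rho+\frac{Cs}{\rho^2\sqrt\eps}.
\end{align*}
Choose $\eps=s/\rho$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmEnds}(a)]
For the lower bound, take $s=c_1\rho^3$, with $c_1$ so small that $s\le1$ and Lemma~\ref{LemFlat} gives $\E\|\bar X+s\bar Y\|_K\le1+s/4$. If $s<8/n$, then $\rho^5\sqrt n\le C$ and there is nothing to prove. Otherwise,
\[
\E\|X+sY\|_K\le1+s/4+\E(1-R)+s\,\E(1-R')\le1+s/2.
\]
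Consider the point $Z=(X+sY)/(1+s)$ of the chord, and put $a=|X-Z|$ and $b=r(1-\|Z\|_K)\ge0$. Then $\E a\le2s\sqrt n$ and $\E b\ge rs/4$.

Every point of $\partial K$ is at distance at least $b$ from $Z$. A curve from $X$ to $Y$ must cross the hyperplane through $Z$ orthogonal to the chord, so
\[
d_K(X,Y)-|X-Y|\ge\sqrt{a^2+b^2}-a.
\]
The right-hand side is convex in $(a,b)$, non-increasing in $a$ and increasing in $b$. By Jensen's inequality, its mean is at least $s\sqrt n\bigl(\sqrt{4+\rho^2/16}-2\bigr)\ge c\rho^5\sqrt n$.

For the upper bound we may assume $n\ge4$, by Theorem~\ref{ThmUniversal}. Choose a unit vector $u$ with $h_K(u)=r$, and put
\[
\vartheta(x)=\min_{t\in\R}\|x+tu\|_K,\qquad x^*=x/\vartheta(x).
\]
For $x\in\partial K\setminus\R u$, the segment $[x,x^*]$, the line $x^*+\R u$ and the hyperplane $\{\langle\cdot,u\rangle=r\}$ all avoid the interior of $K$. Travelling along them, we get from Lemma~\ref{LemExterior} that
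\begin{equation}\label{EqDetour}
d_K(X,Y)\le|X-Y|+2r-\langle X+Y,u\rangle+3|X^*-X|+3|Y^*-Y|.
\end{equation}
Let $K_u$ be the orthogonal projection of $K$ onto $u^\perp$. Then $\vartheta(x)\le t$ exactly when the projection of $x$ lies in $tK_u$. The length of the chords parallel to $u$ is a concave function on $K_u$, so it is at most $n|K|/|K_u|$. Hence
\[
\P(\vartheta(X)\le t)\le\P(\vartheta(\bar X)\le t)\le nt^{n-1}.
\]
Integration gives $\E(1/\vartheta(X)-1)^2\le C(\log n/n)^2$, and so $\E|X^*-X|\le C\log n/\sqrt n$. Taking expectations in \eqref{EqDetour} proves the upper bound. The last assertion of (a) follows because $\E|X-Y|/\sqrt n\to\sqrt2$, by \eqref{EqShell} and boundedness in $L^2$.
\end{proof}

\subsection{Asymptotic maximisers}

\begin{proof}[Proof of Theorem~\ref{ThmEnds}(b)]
The Gaussian law maximises entropy for a given covariance, so $|K_n|^{1/n}\le\sqrt{2\pi e}$. Suppose that $|K_n|^{1/n}$ stays away from $\sqrt{2\pi e}$ along a subsequence, and write $K=K_n$. By Lemma~\ref{LemKLS}, the vector $W=(\bar X+\bar Y)/\sqrt2$ satisfies $\Ent W\ge\log|K|+2\alpha n$ for some fixed $\alpha>0$. Put $q_n=\P(\|W\|_K>e^\alpha)$. Since $W\in\sqrt2K$, conditioning on this event and its complement gives
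\[
\Ent W\le\log2+\log|K|+\alpha n+q_n\,n\log\sqrt2.
\]
Thus $\liminf q_n>0$. As $\|\bar X+\bar Y\|_K\le\|X+Y\|_K+|R-R'|$, the event
\[
E_n=\{\|X+Y\|_K\ge\sqrt2(1+\alpha)\}
\]
also has probability bounded away from zero.

Let $\Pi(a,b)=aX+bY$. On $E_n$ there is a linear form $\ell\le\|\Pi(\cdot)\|_K$ on $\R^2$ whose value at $(1,1)/\sqrt2$ is at least $1+\alpha$. Since $\ell(1,0)\le1$ and $\ell(0,1)\le1$, the arc $\{\ell>1\}$ of the unit circle lies in the positive quadrant. Its angle is at least $2\arccos\frac1{1+\alpha}$. In the quarter circle, replace this arc by its chord, on which $\|\Pi(\cdot)\|_K\ge1$. The resulting curve has length at most $\pi/2-\alpha'$, where $\alpha'>0$ depends only on $\alpha$.

By \eqref{EqShell}, $\|\Pi\|_{op}/\sqrt n\to1$ in probability. Lemmas~\ref{LemExterior} and~\ref{LemEllipse} therefore give
\[
d_K(X,Y)/\sqrt n\le\pi/2-\alpha'\mathbf 1_{E_n}+\eps_n,
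\]
where $\eps_n\to0$ in probability. The left-hand side is bounded in $L^2$ by Theorem~\ref{ThmUniversal}, so its mean cannot tend to $\pi/2$.
\end{proof}

\section{Central Limit Theorems}\label{SecCLT}

From now on $K=n^{1/p}B_p^n$, and we abbreviate $\Delta=\Delta_{n,p}$ and $D=D_{n,p}$.

\subsection{CLT for $1\le p<2$}

We bound $\Delta^2$ from above by an empirical mean plus a small error, and then show that the two sides have almost the same expectation. The conclusion resembles the CLTs for optimal values of stochastic programs \cite{Sh}. Our argument requires no uniqueness or stability of minimisers.

Let $H$ be the Hilbert space of absolutely continuous functions $w$ on $[0,1]$ with finite energy $\En(w):=\int_0^1\dot w^2$, normed by $\|w\|_H^2=w(0)^2+\En(w)$. We have
\[
\|w\|_\infty\le\sqrt2\|w\|_H,\qquad\|vw\|_H\le C\|v\|_H\|w\|_H,\qquad\bigl\||w|^p\bigr\|_H\le C\|w\|_H^p.
\]
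If $\ell$ is affine and $\eta(0)=\eta(1)=0$, then $\En(\ell+\eta)=\En(\ell)+\En(\eta)$.

Random paths with matching endpoints and mean energies $e_j^2$ can be concatenated, with durations proportional to $e_j$, into a path on $[0,1]$ with mean energy $(\sum e_j)^2$. Suppose that $\zeta_0,\zeta_1$ are independent $p$-Gaussians and $\|\zeta_t\|_{L^p}\ge s$ for all $t$, where $0<s\le1$. Concatenating $\zeta/s$ with two radial segments gives an admissible path, so
\begin{equation}\label{EqRepair}
s\,\kappa_p\le\sqrt{\E\,\En(\zeta)}+2(1-s)\sqrt{m_p(2)}.
\end{equation}
The affine path, with $s=1/2$, shows that $\kappa_p<\infty$. Clearly $\kappa_p\ge c_p>0$.

\begin{lemma}\label{LemMinimiser}
The infimum in \eqref{EqKappa} is attained. Every minimiser $\xi$ satisfies $\|\xi\|_H\le C(1+|\xi_0|+|\xi_1|)$ almost surely.
\end{lemma}

\begin{proof}
Along a minimising sequence, $\E\|\xi\|_H^2$ is bounded. Balls of $H$ are compact in $C[0,1]$, so the laws are tight there. The energy is lower semicontinuous, and the variables $|\xi_t|^p$ are uniformly integrable because $p<2$. Any limit in law is therefore a minimiser.

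Let $\xi$ be a minimiser, and write $\xi=\ell+\eta$, where $\ell$ is affine with the same endpoints. Given an event $A$, put
\[
a=\E[\mathbf 1_A\En(\eta)],\qquad b=\E[\mathbf 1_A\|\xi\|_\infty^p].
\]
On $A$, replace $\xi$ by $\ell$ with independent probability $\eps$. The new path $\zeta$ has mean energy $\kappa_p^2-\eps a$, and $\|\zeta_t\|_{L^p}\ge1-\eps b$ for small $\eps$. Apply \eqref{EqRepair} with $s=1-\eps b$ and differentiate at $\eps=0$. This gives $a\le Cb$. Since $A$ is arbitrary, almost surely
\[
\En(\eta)\le C\|\xi\|_\infty^p\le C\bigl(|\xi_0|+|\xi_1|+\sqrt{\En(\eta)}\bigr)^p.
\]
As $p<2$, the bound follows.
\end{proof}

Fix a minimiser $\xi$ and let $q(t)=\E|\xi_t|^p$. Then $q\in H$, $q\ge1$ and $q(0)=q(1)=1$. Define a centred random element $V$ of $H$ and a deterministic bounded linear functional $\Lambda$ on $H$ by
\[
V:=\frac{|\xi|^p}q-1,\qquad\Lambda(w):=2\,\E\int_0^1\dot\xi\,\frac d{dt}(w\xi)\,dt.
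\]
Finally, put
\begin{equation}\label{EqTheta}
\Theta:=\En(\xi)-\kappa_p^2-\frac1p\Lambda(V),\qquad\tau_p^2:=\frac{\E\Theta^2}{4\kappa_p^2}.
\end{equation}
Then $\E\Theta=0$. By Lemma~\ref{LemMinimiser}, $\|V\|_H$ and $\Theta$ have moments of all orders.

Take independent copies $(\xi^i,V^i,\Theta^i)_{i\le n}$, and let $\bar V$ and $\bar\Theta$ be the averages of the $V^i$ and the $\Theta^i$. We realise $X,Y$ by \eqref{EqSZ}, with $g_i=\xi_0^i$ and $g_i'=\xi_1^i$.

\begin{lemma}\label{LemUpper}
We have $\Delta^2\le\kappa_p^2+\bar\Theta+\mathcal R_n$, where $\E|\mathcal R_n|\le C/n$.
\end{lemma}

\begin{proof}
Since $H$ is a Hilbert space, $\E\|\bar V\|_H^4\le C/n^2$. Hence the event $\{\|\bar V\|_H>1/4\}$ has probability at most $C/n^2$. On this event we take $\mathcal R_n=\pi^2n+|\bar\Theta|$, which is allowed because $\Delta^2\le\pi^2n$ by Lemma~\ref{LemExterior}. It contributes at most $C/n$ to $\E|\mathcal R_n|$.

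Otherwise, put $w=(1+\bar V)^{-1/p}-1$. Then
\[
\|w\|_H\le C\|\bar V\|_H,\qquad\|w+\bar V/p\|_H\le C\|\bar V\|_H^2.
\]
The curve $\gamma=((1+w)\xi^i)_{i\le n}$ joins $X$ to $Y$, and $\|\gamma(t)\|_K^p=q(t)\ge1$. By Lemma~\ref{LemExterior},
\[
\Delta^2\le\frac1n\sum_{i=1}^n\En((1+w)\xi^i)=\frac1n\sum_{i=1}^n\En(\xi^i)+\Lambda_n(w)+\frac1n\sum_{i=1}^n\En(w\xi^i),
\]
where $\Lambda_n(v)=\frac2n\sum_i\int_0^1\dot\xi^i\frac d{dt}(v\xi^i)\,dt$. The functional $\Lambda_n$ is an average of independent and identically distributed elements of $H^*$ with mean $\Lambda$, so $\E\|\Lambda_n-\Lambda\|^2\le C/n$. The right-hand side above equals $\kappa_p^2+\bar\Theta+\mathcal R_n$, with
\[
|\mathcal R_n|\le C\|\Lambda_n-\Lambda\|\,\|\bar V\|_H+C\|\bar V\|_H^2\Bigl(1+\frac1n\sum_{i=1}^n\|\xi^i\|_H^2\Bigr).
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{LemLower}
We have $\E\Delta^2\ge\kappa_p^2-Cn^{-2/3}$.
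\end{lemma}

\begin{proof}
Let $\varphi$ be the increasing map for which $\varphi(X_1)$ is $p$-Gaussian. This coupling is optimal for every $L^k$ distance, $k\ge1$. Comparing it with the coupling $g_1=SX_1$, we get
\[
\|\varphi(X_1)-X_1\|_{L^4}\le\|X_1\|_{L^4}\|S^p-1\|_{L^4}\le Cn^{-1/2}.
\]
The variable $|X_1|^p/n$ has the Beta law with parameters $1/p$ and $(n-1)/p$. So the density of $X_1$ relative to the $p$-Gaussian law is proportional to
\[
e^{|x|^p/p}\,(1-|x|^p/n)_+^{(n-1-p)/p}.
\]
This function is bounded by $e^2$. Expanding the logarithm for $|x|^p\le n/2$, we see that it differs from $1$ by at most $C(1+|x|^{2p})/n$ on all of $\R$. Testing against Lipschitz functions gives $\|\varphi(X_1)-X_1\|_{L^1}\le C/n$. By H\"older's inequality,
\[
\eps_n:=\|\varphi(X_1)-X_1\|_{L^2}\le(C/n)^{1/3}(Cn^{-1/2})^{2/3}\le Cn^{-2/3}.
\]

The shortest paths $[0,1]\to\partial K$ of constant speed with given endpoints form a non-empty compact set, and the graph of this set-valued map is closed. We can therefore choose such a path $\gamma$ from $X$ to $Y$ measurably. Let $\iota$ be an independent uniform index in $\{1,\dots,n\}$, and put $\zeta_t=\gamma_\iota(t)$. Then
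\[
\E|\zeta_t|^p=1\ \text{ for all }t,\qquad\E\,\En(\zeta)=\E\Delta^2,
\]
and $\zeta_0,\zeta_1$ are independent copies of $X_1$.

Attach to $\zeta$ the segments joining $\varphi(\zeta_0)$ to $\zeta_0$ and $\zeta_1$ to $\varphi(\zeta_1)$. Along them the $L^p$ norm is at least $1-\eps_n$. By \eqref{EqRepair},
\[
(1-\eps_n)\kappa_p\le\sqrt{\E\Delta^2}+2\eps_n+2\eps_n\sqrt{m_p(2)},
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{LemPositive}
We have $\tau_p^2>0$.
\end{lemma}

\begin{proof}
Let $\chi=\sgn(\xi_0\xi_1)$. This is a symmetric sign, independent of $(|\xi_0|,|\xi_1|)$. We show that $\E[\chi\Theta]<0$.

Let $\ell$ be the affine path from $|\xi_0|$ to $|\xi_1|$, and put $\xi^+=\max(|\xi|,\ell)$. Then $\E|\xi^+_t|^p\ge1$ and
\[
\En(\xi^+)=\En(\xi)-\En\bigl((\ell-|\xi|)_+\bigr).
\]
The last term is positive when $\chi=-1$, because $\xi$ then has a zero. Hence $\E\,\En(\xi^+)=\kappa_p^2-a$ for some $a>0$.

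For small $\eps>0$, let $\xi^\eps$ have the law of $(1-\eps\E[\chi V])^{-1/p}\xi$ under the probability measure $(1-\eps\chi)\,d\P$. Then $\E|\xi_t^\eps|^p=q(t)$. The function $\E[\chi V]$ vanishes at $0$ and $1$. So the moduli of the endpoints keep their law, and they are independent of $\sgn(\xi^\eps_0\xi^\eps_1)$, which has mean $-\eps$. Expanding the energy,
\[
\E\,\En(\xi^\eps)=\kappa_p^2-\eps\,\E[\chi\Theta]+O(\eps^2).
\]

Mix the laws of $\xi^+$ and $\xi^\eps$ with weights $\frac\eps{1+\eps}$ and $\frac1{1+\eps}$, and multiply the path by an independent symmetric sign. The signs of the two endpoints are now independent, symmetric and independent of the moduli, so this path is admissible. Therefore
\[
(1+\eps)\kappa_p^2\le\eps(\kappa_p^2-a)+\kappa_p^2-\eps\,\E[\chi\Theta]+O(\eps^2),
\]
and $\E[\chi\Theta]\le-a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmCLTsmall}]
By Lemmas~\ref{LemUpper} and~\ref{LemLower}, the variable $\kappa_p^2+\bar\Theta+\mathcal R_n-\Delta^2$ is non-negative and has mean at most $Cn^{-2/3}$. Thus
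\[
\E\bigl|\Delta^2-\kappa_p^2-\bar\Theta\bigr|\le Cn^{-2/3}.
\]
The classical CLT for $\bar\Theta$ and the delta method give the stated convergence. The variance is positive by Lemma~\ref{LemPositive}.

Since $p<2$, we have $K\supset\sqrt nB_2^n$. Projecting onto this ball shows that $\Delta$ is at least the angle between $X$ and $Y$, whence $\kappa_p\ge\pi/2$.

The body $K$ has covariance $v_nI$ with $v_n\to m_p(2)$. For the isotropic bodies $K_n=K/\sqrt{v_n}$, the mean geodesic distance divided by $\sqrt n$ tends to $\sqrt2\kappa_p/c_p$. Their $\rho_n$ is bounded away from zero. By Stirling's formula,
\[
|K_n|^{1/n}\longrightarrow\frac{2\Gamma(1+1/p)(pe)^{1/p}}{\sqrt{m_p(2)}}=\frac{e^{\Ent g_1}}{\sqrt{\Var g_1}}<\sqrt{2\pi e},
\]
the inequality being strict because $g_1$ is not Gaussian. Theorems~\ref{ThmUniversal} and~\ref{ThmEnds} now give $\sqrt2<\sqrt2\kappa_p/c_p<\pi/2$.
\end{proof}

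\subsection{CLT for $2<p<\infty$}

In this range, one large coordinate keeps a curve outside the interior of $K$ at little cost.

\begin{lemma}\label{LemSpike}
For $2<p\le\infty$ and all $x,y\in\partial K$, we have $d_K(x,y)\le|x-y|+5n^{1/p}$.
\end{lemma}

\begin{proof}
Let $b=n^{1/p}$. Starting at $x$, increase the modulus of the first coordinate to $b$. Move the second coordinate to $\pm b$, with the sign of $y_2$. Then move all coordinates except the second linearly to those of $y$. Finally, move the second coordinate to $y_2$. This curve avoids the interior of $K$, and its length is at most $b+2b+(|x-y|+b)+b$.
\end{proof}

To control the fluctuations of the excess length, we show that its gradient has small $l_1$ norm. The use of Talagrand's inequality to bound the variance of a random distance goes back to Benjamini, Kalai and Schramm \cite{BKS}.

\begin{lemma}\label{LemSuper}
The variable $F=\sqrt n(\Delta^2-D^2)$ satisfies $\Var F\le C/\log n$.
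\end{lemma}

\begin{proof}
We regard $F$ as a function of $(G,G')$. It is homogeneous of degree $0$ in each argument, and locally Lipschitz where both are non-zero. Since $K\subset\sqrt nB_2^n$, Lemma~\ref{LemSpike} gives $d_K\le7\sqrt n$ and
\[
0\le F\le45n^{1/p}.
\]
Also, $F$ is $18$-Lipschitz in $X$ for the metric $d_K$. The differential of $G\mapsto X$ is $v\mapsto(v-\langle\nabla S,v\rangle X)/S$, and $\partial_iS=\sgn(X_i)|X_i|^{p-1}/n$. Hence
\[
|\nabla_GF|\le\frac{18}S\Bigl(1+\Bigl(\frac1n\sum_{i=1}^n|X_i|^{2p-2}\Bigr)^{1/2}\Bigr),\qquad\text{so}\qquad\E|\nabla_GF|^2\le C.
\]

Now consider a point of differentiability with $S=1$. Choose $\epsilon\in\{-1,1\}^n$ with $\langle\nabla_GF,\epsilon\rangle=-\|\nabla_GF\|_1$. For $|s|\le1/2$, put
\[
f(s)=\|G+s\epsilon\|_K,\qquad\gamma(s)=(G+s\epsilon)/f(s).
\]
Since $\|\epsilon\|_K=1$, we have $f\ge1/2$ and $|f'|\le1$. Differentiation and H\"older's inequality give $0\le f''\le(p-1)/f$. It follows that $|\gamma''|\le C\sqrt n$.

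The second derivative of $|\gamma-Y|^2$ is $2|\gamma'|^2+2\langle\gamma-Y,\gamma''\rangle$. Subtracting it from the bound in Lemma~\ref{LemHessian}, we get
\[
\frac{d^2}{ds^2}F(G+s\epsilon,G')\le18|\gamma''|\le C\sqrt n
\]
in the sense of distributions. Thus, for $0<s\le1/2$,
\[
0\le F(G+s\epsilon,G')\le45n^{1/p}-s\|\nabla_GF\|_1+C\sqrt n\,s^2.
\]
Let $\beta=\frac14-\frac1{2p}>0$ and take $s=n^{-\beta}/2$. By homogeneity, $\|\nabla_GF\|_1\le Cn^{1/2-\beta}/S$ almost everywhere.

By symmetry, the $2n$ partial derivatives of $F$ have the same law. Therefore
\[
\|\partial_iF\|_{L^2}\le Cn^{-1/2},\qquad\|\partial_iF\|_{L^1}\le Cn^{-1/2-\beta}.
\]
The function $a^2/(1+\log(a/b))$ is increasing in both variables on $\{a\ge b>0\}$. Lemma~\ref{LemTalagrand} now gives the claim.
\end{proof}

It remains to find the size of the excess. It is produced in two boundary layers, one at each end of the geodesic. Put
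\[
\lambda=\bigl(n\,m_p(2p-2)\bigr)^{1/(2p-2)},\qquad\omega=\frac1{c_p\sqrt{m_p(2p-2)}},\qquad\omega'=\sqrt{1-\omega^2},
\]
and
\[
J(Z)=\int_0^Z\left(\sqrt{1+z^{2p-2}}-z^{p-1}\right)dz.
\]
By the Cauchy--Schwarz inequality, $\omega\le1/\sqrt2$. Since $p>2$, we have $\lambda=o(\sqrt n)$ and $J(\infty)<\infty$. The plane curve $h=z^p/p$, $0\le z\le Z$, has length $Z^p/p+J(Z)$.

\begin{lemma}\label{LemLayer}
We have $\bigl(d_K(X,Y)-|X-Y|\bigr)/\lambda\to2\omega J(\infty)$ in probability.
\end{lemma}

\begin{proof}
We build $X,Y$ by \eqref{EqSZ} from two fixed infinite sequences and prove almost sure convergence. Let
\[
u=\frac{Y-X}{|Y-X|},\qquad A=\Bigl(\sum_{i=1}^n|X_i|^{2p-2}\Bigr)^{1/2},\qquad N=\frac1A\bigl(\sgn(X_i)|X_i|^{p-1}\bigr)_{i\le n}.
\]
Then $N$ is the outer normal at $X$. Almost surely, $\|X\|_\infty$ and $\|Y\|_\infty$ are eventually at most $\log n$. By the law of large numbers, $A/\lambda^{p-1}\to1$ and $\omega_n:=-\langle u,N\rangle\to\omega$.

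Write $u=\sqrt{1-\omega_n^2}\,T-\omega_nN$, where $T$ is a unit vector orthogonal to $N$. The sup-norms of $N$ and $T$ tend to zero, and hence so do $\|N\|_p$ and $\|T\|_p$. The analogous facts hold at $Y$.

For every $\eps>0$ there is $C_\eps$ such that, for real $a,b$,
\[
\Bigl||a+b|^p-|a|^p-p\sgn(a)|a|^{p-1}b-|b|^p\Bigr|\le\eps|b|^p+C_\eps|a|^{p-2}b^2.
\]
Indeed, the first term on the right suffices when $|b|/|a|$ is large, and otherwise the second suffices by Taylor's formula. Summing over the coordinates and using $\|X\|_\infty=o(\lambda)$, we obtain
\begin{equation}\label{EqBlowup}
\lambda^{-p}\bigl(\|X+\lambda w\|_p^p-n\bigr)=p\langle N,w\rangle+\|w\|_p^p+o(1),
\end{equation}
uniformly when $|w|$ is bounded.

\emph{Lower bound.} Let $\gamma$ be a shortest path from $X$ to $Y$ with unit speed. The excess length is the integral of the non-negative function $1-\langle\dot\gamma,u\rangle$. Fix $Z>0$, and then $M$ such that $(1-\omega')M-Z^p/p\ge J(\infty)$. For $0\le s\le M$, write
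\[
\frac{\gamma(\lambda s)-X}\lambda=t_n(s)T-h_n(s)N+w_n(s),\qquad z_n=|w_n|,
\]
with $w_n$ orthogonal to $T$ and $N$. The curves $(t_n,h_n,z_n)$ in $\R^3$ are $1$-Lipschitz and start at the origin. By \eqref{EqBlowup} and $\|w_n\|_p\le z_n$, every subsequential uniform limit $(t,h,z)$ satisfies $ph\le z^p$. Along such a subsequence, the contribution of $[0,\lambda M]$ to the excess, divided by $\lambda$, tends to
\[
Q=M-\omega't(M)-\omega h(M).
\]

If $h(M)\le Z^p/p$, then $Q\ge J(\infty)$ by the choice of $M$. Otherwise, let $L$ be the length of the plane curve $(h,z)$. This curve avoids the interior of the convex set $\{ph\ge|z|^p\}$. The metric projection onto this set moves the curve to the boundary, does not increase its length and does not decrease $h$. Hence $L\ge h(M)+J(Z)$. Since
\[
M\ge\sqrt{t(M)^2+L^2}\ge\omega't(M)+\omega L,
\]
we get $Q\ge\omega J(Z)$. The same argument applies at $Y$, and the two pieces of $\gamma$ are disjoint for large $n$. Letting $Z\to\infty$ proves the lower bound.

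\emph{Upper bound.} Fix an index $j$ with $g_j,g_j'>0$, and let $e_j$ be the corresponding basis vector. Put $z(s)=(2ps)^{1/p}$ and $s_*=|X-Y|/(2\lambda)$. The $j$th coordinate is positive along the chord. Together with convexity, this gives, for $0\le s\le s_*$ and large $n$,
\[
\|X+\lambda(su+z(s)e_j)\|_p^p\ge\|X+\lambda su\|_p^p+2ps\lambda^p\ge n-pA\lambda s+2ps\lambda^p\ge n.
\]
We use this curve for $M\le s\le s_*$, with $M\ge1$ fixed. Since $u_j=O(n^{-1/2})$ and $z(s_*)=O(n^{1/(2p)})$, its length divided by $\lambda$ is at most
\begin{equation}\label{EqMiddle}
\int_M^{s_*}\Bigl(1+|u_j|z'+\frac{z'^2}2\Bigr)ds\le s_*-M+CM^{2/p-1}+o(1).
\end{equation}

To reach its initial point from $X$, consider the plane curve
\[
h\mapsto\bigl(h,(ph)^{1/p}+kh\bigr),\qquad0\le h\le\omega M,
\]
where $k$ is chosen so that it ends at $(\omega M,z(M))$. Then $0\le k\le CM^{1/p-1}$, and the length of this curve is at most
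\[
\omega M+J(\infty)+k(p\omega M)^{1/p}+\tfrac12k^2\omega M\le\omega M+J(\infty)+CM^{2/p-1}.
\]
Add a coordinate $t$ that grows from $0$ to $\omega'M$ in proportion to arc length. We obtain a curve $(t,h,z)$ in $\{ph\le z^p\}$ of length at most $M+\omega J(\infty)+\eta_M$, where $\eta_M\to0$ as $M\to\infty$.

Fix a small $\eps>0$, and map this curve into $\R^n$ by
\[
(t,h,z)\mapsto X+\lambda\bigl(tT+(\eps-h)N+ze_j\bigr).
\]
The vectors $T,N,e_j$ are asymptotically orthonormal, and by \eqref{EqBlowup} the image lies outside $K$ for large $n$. Join its start to $X$ along the normal. Join its end to $X+\lambda(Mu+z(M)e_j)$ by a segment of length $\lambda(\eps+o(1))$. This segment also lies outside $K$, by \eqref{EqBlowup} and $z(M)^p-p\omega M\ge pM$.

Together with \eqref{EqMiddle}, we have joined $X$ to $\frac{X+Y}2+\lambda z(s_*)e_j$ by a curve that avoids the interior of $K$ and has length at most
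\[
\tfrac12|X-Y|+\lambda\bigl(\omega J(\infty)+\eta_M+CM^{2/p-1}+2\eps+o(1)\bigr).
\]
The same construction from $Y$ ends at the same point. Apply Lemma~\ref{LemExterior}, and let $n\to\infty$, $\eps\to0$ and $M\to\infty$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmCLTlarge} for $p<\infty$]
Put $b_n=(c_p^2+\E F/\sqrt n)^{1/2}$ and $a_n=\sqrt n(b_n-c_p)$. By Lemma~\ref{LemSpike}, $b_n\to c_p$ and $\Delta\to c_p$ in probability. We have
\[
\sqrt n(\Delta-D)-a_n=\sqrt n(D^2-c_p^2)\left(\frac1{\Delta+b_n}-\frac1{D+c_p}\right)+\frac{F-\E F}{\Delta+b_n}.
\]
This tends to zero in probability, by \eqref{EqEuclidCLT} and Lemma~\ref{LemSuper}. The CLT then follows from \eqref{EqEuclidCLT}. Lemma~\ref{LemLayer} gives $a_n/\lambda\to2\omega J(\infty)$, which is the stated limit.
\end{proof}

\subsection{CLT for the cube}

\begin{proof}[Proof of Theorem~\ref{ThmCLTlarge} for $p=\infty$]
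Here \eqref{EqSZ} holds with $g_i,g_i'$ uniform on $[-1,1]$. Given $0<\eps<1$, with probability tending to one there is an index $i$ with $X_i,Y_i\ge1-\eps$. Raise the $i$th coordinate of both points to $1$, and join the resulting points within the facet $\{x_i=1\}$. This gives $d_K(X,Y)\le|X-Y|+2\eps$, and \eqref{EqEuclidCLT} finishes the proof.
\end{proof}

\section{Large Deviation Principles}\label{SecLDP}

\subsection{LDP for $2<p\le\infty$}

\begin{proof}[Proof of Theorem~\ref{ThmLDP} for $p>2$]
By Lemma~\ref{LemSpike}, $0\le\Delta-D\le5n^{1/p-1/2}\to0$. The two sequences are therefore exponentially equivalent, and Lemma~\ref{LemEuclidLDP} applies.
\end{proof}

\subsection{LDP for $1\le p<2$}

For $x,y\in\partial K$, put
\[
\Psi(x,y):=\frac{d_K(x,y)^2-|x-y|^2}n.
\]
The deviations of $D$ at speed $n^{p/2}$ come from perturbations that are large in $l_2$ but negligible in $l_p$. The next lemma shows that $\Psi$ hardly feels them.

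\begin{lemma}\label{LemContinuity}
Let $x,y,x',y'\in\partial K$ have Euclidean norm at most $M\sqrt n$. If $\|x-x'\|_K$ and $\|y-y'\|_K$ are at most $\delta\le1/2$, then
\[
\frac1{1+C\delta}\le\frac{\Psi(x',y')+M^2}{\Psi(x,y)+M^2}\le1+C\delta.
\]
\end{lemma}

\begin{proof}
Write a shortest path of constant speed from $x$ to $y$ as $(1-t)x+ty+\eta(t)$. Then $\int_0^1|\dot\eta|^2=n\Psi(x,y)$. The curve $(1-t)x'+ty'+\eta(t)$ has gauge at least $1-\delta$, and its length $L$ satisfies $L^2\le|x'-y'|^2+n\Psi(x,y)$. By Lemma~\ref{LemExterior},
\[
d_K(x',y')^2\le L^2+C\delta(L^2+M^2n).
\]
Hence $\Psi(x',y')\le\Psi(x,y)+C\delta(\Psi(x,y)+M^2)$. Now exchange the two pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLDP} for $p<2$]
Let $L_n(x,y)=\frac1n\sum_i\delta_{(x_i,y_i)}$, and let $\nu$ be the law of $(g_1,g_1')$. Let $W_p$ be the Wasserstein distance on $\R^2$ with cost $|a-a'|^p+|b-b'|^p$. Convergence in $W_p$ amounts to weak convergence together with convergence of $p$th moments \cite[Theorem 6.9]{V}. Moreover,
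\[
W_p\bigl(L_n(X,Y),L_n(G,G')\bigr)\le|S-1|+|S'-1|.
\]
Apply Sanov's theorem to $L_n(G,G')$ and Cram\'er's theorem to $S^p$ and $(S')^p$. For every $\delta>0$ we obtain $c_\delta>0$ such that, for large $n$,
\begin{equation}\label{EqSanov}
\P\bigl(W_p(L_n(X,Y),\nu)>\delta\bigr)\le e^{-c_\delta n}.
\end{equation}

Put $\Psi_\infty=\kappa_p^2-c_p^2$. By Theorem~\ref{ThmCLTsmall} and \eqref{EqEuclidCLT}, $\Psi(X,Y)\to\Psi_\infty$ in probability. Fix $\eps>0$, $M>2\sqrt{m_p(2)}$ and a small $\delta>0$. For large $n$ there is then a deterministic pair $x',y'\in\partial K$ with
\[
|x'|,|y'|\le M\sqrt n,\qquad|\Psi(x',y')-\Psi_\infty|\le\eps,\qquad W_p(L_n(x',y'),\nu)\le\delta.
\]

Suppose that $|X|,|Y|\le M\sqrt n$ and $W_p(L_n(X,Y),\nu)\le\delta$. The optimal transport between two empirical measures of size $n$ is realised by a permutation. So, after one permutation of the coordinates of both $x'$ and $y'$, we have $\|X-x'\|_K\le2\delta$ and $\|Y-y'\|_K\le2\delta$. This permutation does not change $\Psi(x',y')$. If $\delta$ is small in terms of $\eps$ and $M$, Lemma~\ref{LemContinuity} gives $|\Psi(X,Y)-\Psi_\infty|\le2\eps$. By \eqref{EqSanov},
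\[
\P\bigl(|\Psi(X,Y)-\Psi_\infty|>2\eps\bigr)\le e^{-c_\delta n}+2\,\P(S<1/2)+2\,\P(|G|^2\ge M^2n/4).
\]
The first two terms decay exponentially in $n$. Lemma~\ref{LemEuclidLDP} controls the third. Letting $M\to\infty$, we conclude that
\[
\lim_{n\to\infty}n^{-p/2}\log\P\bigl(|\Delta^2-D^2-\Psi_\infty|>2\eps\bigr)=-\infty.
\]

Thus $\Delta$ is exponentially equivalent to $\sqrt{D^2+\kappa_p^2-c_p^2}$ at speed $n^{p/2}$. Lemma~\ref{LemEuclidLDP} and the contraction principle give the stated rate function.
\end{proof}

\end{document}
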